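\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Sharp memory limits for detection of unknown objects
in noisy images read in a fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small an object can be detected by an algorithm that reads a noisy
image in a fixed order and has limited memory. The image has $N^d$ pixels, the noise
is i.i.d.\ with a fixed symmetric law, and the object is any set containing a cube of
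side $\varphi$. Let $D<\infty$ be the Kullback--Leibler divergence of a black pixel
from a white one. With unlimited memory, the detection threshold for
$D\varphi^d/\log N$ is $d$. We prove that with one pass, $N^{\gamma+o(1)}$ bits and
the best deterministic order, the minimax threshold is
$\max_{0\le k<d}\{(k+1)(d-k)-k\gamma\}$. For polylogarithmic memory it is
$\lfloor (d+1)^2/4\rfloor$, which equals $d$ in the plane and exceeds $d$ in every
higher dimension. The lower bound rests on Gromov's waist inequality. The matching
algorithm does not know the noise law. We also find the threshold for repeated passes
in the same order. For planar images read row by row with $N^{1-\varepsilon}$ bits,
the condition $\varphi/\log N\to\infty$ of Langovoy, Wittich and Davies is necessary
and sufficient for consistency under every symmetric noise.
\end{abstract}

\section{Introduction}

A detector that works in real time sees each pixel when it arrives, and loses it
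unless it is stored. For large images, volumes and video, the store may be much
smaller than the picture. A faint object can only be found by pooling the evidence
from many of its pixels, but pixels that are close on the screen can be far apart in
the stream. The detector has to decide which partial evidence to keep before it knows
what is relevant.

\citet{LWD} proposed a percolation test intended for real-time systems. Under unknown,
possibly irregular symmetric noise with a mild non-degeneracy property, it detects any
object in an $N\times N$ picture that contains a square of side $\varphi$, provided
that
\begin{equation}\label{LWDcond}
\varphi/\log N\to\infty .
\end{equation}
They note that \eqref{LWDcond} can be relaxed, and they analyse running time but not
memory. We find how far the condition can be relaxed for a given amount of memory,
over all algorithms and all fixed orders of reading.

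\subsection{Related work}

Without a memory bound the problem is solved by scan statistics. See \citet{ADH} for
Gaussian noise, \citet{AG} for exponential families and a comparison with percolation
tests, and \citet{ACTW} for an unknown noise law. The threshold $d$ for unlimited
memory belongs to this classical theory.

Memory lower bounds for finding a hidden sparse signal were proved by \citet{Shamir},
\citet{BGMNW} and \citet{DS}. \citet{GHPS} give general multi-pass bounds for
structures planted in a matrix whose rows arrive one at a time. In these works the
division of the data into samples or between machines is part of the problem. Our
Lemma~\ref{Lsegments} is a variant of their method, and our lower bound for the
row-by-row order is a direct application of it. In an image, however, the order can be
designed to keep neighbouring pixels together. We are not aware of an earlier lower
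bound for object detection that covers every order, or of a matching construction.

Orders that cut every ball into few fragments were studied by \citet{Haverkort}, who
showed that recursive cube tilings are not optimal for that purpose in higher
dimensions. Our order follows the same idea of nesting staggered tilings, which go
back to Lebesgue. We need in addition to count the cubes that are cut at each
combination of scales. The converse uses the waist inequality of \citet{Gromov},
transferred to the cube as in \citet{Klartag}.

\subsection{Main contributions}

The dimension $d\ge2$ and the symmetric noise law are fixed, the order is
deterministic, and the risk is the worst case over objects. Let $D<\infty$ be the
divergence of a black pixel from a white one, and let $D\varphi^d/\log N\to A$.
Theorem~\ref{Tmain} shows that with $N^{\gamma+o(1)}$ bits and the best order, the
threshold for $A$ is
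\begin{equation}\label{A1}
A_1(\gamma)=\max_{0\le k<d}\,\{(k+1)(d-k)-k\gamma\}
\end{equation}
for one pass, where $k$ is an integer. For any number of passes between $2$ and
$N^{o(1)}$, all in the same order, it is
\begin{equation}\label{A2}
A_2(\gamma)=\max\Bigl\{d,\ \max_{0\le k<d}\,(k+1)(d-k-\gamma)\Bigr\}.
\end{equation}
Both equal $\lfloor(d+1)^2/4\rfloor$ at $\gamma=0$. The lower bounds hold for known
noise, while the algorithm uses no knowledge of the noise beyond symmetry.

The reason for these formulas is topological. In every order there are $k$ moments
that cut about $N^{d-k}$ cubes simultaneously into $k+1$ nearly equal parts. If little
can be remembered across these moments, one part has to single out the right cube
among $N^{d-k}$, and this requires $A/(k+1)\ge d-k$. We construct an order in which
there is no worse obstruction.

Theorem~\ref{Traster} gives the exact memory exponent for the raster order, under a
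moment condition for the lower bound. In the plane, small memory then requires
\eqref{LWDcond} if all symmetric noises are to be handled. With a well chosen order,
$\varphi/\sqrt{\log N}\to\infty$ is enough (Corollary~\ref{Cplane}).

\subsection{Outline}

Section~\ref{Smodel} describes the model. Section~\ref{Sorders} introduces the two
orders that we use. The algorithm and the main theorems are in Section~\ref{Sdetect},
and Section~\ref{Sexample} evaluates the thresholds. Section~\ref{Sproofs} contains
the proofs of the main theorems.

\section{Statistical model}\label{Smodel}

Fix $d\ge2$. On the screen $V=\{0,\dots,N-1\}^d$ we observe
\[
Y_v=\mathbf 1\{v\in O\}+\xi_v,\qquad v\in V,
\]
where $O\subseteq V$ is the object and the $\xi_v$ are i.i.d.\ with a law that does
not depend on $N$. We write $\PP_O$ for the law of $Y$. We assume no density and no
moments, but only the following.

\medskip
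$\langle\mathbf A\rangle$\quad The law of $\xi_v$ is symmetric about $0$.
\medskip

\noindent A \emph{position} is a point $x\in\{0,\dots,N-\varphi\}^d$. Its cube is
$S_x=x+\{0,\dots,\varphi-1\}^d$, and $n=\varphi^d$ is the number of pixels in a cube.
The null hypothesis is $O=\emptyset$, and the alternative is the following.

\medskip
$\langle\mathbf B\rangle$\quad $O\supseteq S_x$ for some position $x$.
\medskip

\noindent We take $\varphi=\varphi(N)\le\log^2N$ throughout. All thresholds lie in
this range, and an object that contains a cube also contains smaller ones. Positions
fall into $n$ residue classes modulo $\varphi$, and the cubes in one class are
disjoint.

\begin{definition}
A \emph{scan order} is a deterministic bijection $\pi:V\to\{1,\dots,N^d\}$. A
\emph{detector with $M$ bits and $p$ passes} reads the pixels $p$ times in the order
$\pi$ and keeps a state in $\{0,1\}^M$. Each new state is a measurable function of the
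old state, the current observation, the time and a random seed independent of $Y$. The
last state and the seed determine whether it raises an alarm.
\end{definition}

The clock, the seed and all computation are free. The \emph{risk} is
\[
\mathcal R=\PP_\emptyset(\text{alarm})+\max_O\PP_O(\text{no alarm}),
\]
with the maximum over objects satisfying $\langle B\rangle$. A sequence of detectors
is \emph{consistent} if $\mathcal R\to0$, and \emph{powerless} if
$\liminf\mathcal R\ge1$, as $N\to\infty$. Inequalities below are meant for large $N$.

Let $P$ and $Q$ be the laws of $\xi_v$ and $1+\xi_v$, and let $D=\mathrm{KL}(Q\|P)$.
No probability law is invariant under a shift, so $D>0$. If $D<\infty$, then
$Z=\log(dQ/dP)$ is $Q$-integrable with mean $D$.

A \emph{score} is a right-continuous step function $g:\RR\to\mathbb Q$ with finitely
many jumps, all at rational points. Scores will replace the unknown function $Z$.

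\begin{proposition}\label{Pscore}
For every $\lambda<D$ there is a score $g$ with $\EE_Pe^g<1$ and $\EE_Qg>\lambda$.
This includes the case $D=\infty$.
\end{proposition}

\begin{proof}
Intervals $[a,b)$ with rational or infinite ends generate the Borel sets. Hence $D$ is
the supremum of the divergences on finite partitions into such intervals \citep{Gray}.
On a finite partition, the divergence is the supremum of $\EE_Qg-\log\EE_Pe^g$ over
functions constant on its cells, and rational values suffice. Choose $g$ for which
this exceeds $\lambda$, and subtract a rational number slightly larger than
$\log\EE_Pe^g$.
\end{proof}

\section{Scan orders and brick tilings}\label{Sorders}

Put $\delta=(\log\log N)^{-1/2}$ and $W=\lceil\log N\rceil$. Any factor of size
$\exp(O(\log N/\log\log N))$ is eventually smaller than every fixed positive power of
$N^\delta$.

\subsection{Pauses and prices}

Suppose that a scan order is cut into runs of consecutive pixels, called \emph{tiles},
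each of at most $W^{3d}$ pixels. The tiles cut every cube $S_x$ into nonempty
\emph{pieces}. At the end of a tile, $x$ is \emph{paused} if some but not all of its
pieces have been read. So a cube with $m$ pieces goes through $m-1$ pauses.

\begin{definition}
A \emph{pricing} assigns a price $\kappa\ge0$ to every pause of every position, and a
final price $\kappa_*(x)$ to every position, in such a way that
\begin{equation}\label{price}
\sum_{x\ \mathrm{paused}}N^{-\kappa(x)}\le N^{\delta/2}\quad\text{after every tile},
\qquad \sum_xN^{-\kappa_*(x)}\le N^{\delta/2}.
\end{equation}
Here $\kappa(x)$ is the price of the current pause of $x$.
\end{definition}

A pause is expensive when many positions are waiting at the same time.

The \emph{raster order} is the lexicographic order on $V$. Cut each line parallel to
the last axis into tiles of length $\varphi$, the last one possibly shorter. Give a
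pause the price $j\in\{0,\dots,d-1\}$ if the pixels of $S_x$ just before and just
after it first differ in coordinate $d-j$. During such a pause, the first $d-j$
coordinates of the last pixel read lie in the corresponding sides of $S_x$. So at most
$nN^j$ positions are in a pause of price $j$ at any time, and \eqref{price} holds with
$\kappa_*=d$. At least $\varphi^j$ pixels of $S_x$ precede a pause of price $j$.

\subsection{The brick order}

A \emph{brick} is a set $b+[0,1)^d$ whose corner $b$ satisfies
$b_i\in b_{i-1}/2+\ZZ$ for $1\le i\le d$, where $b_0=0$. The bricks tile $\RR^d$,
since a point determines $b_1,b_2,\dots$ in turn. All $b_i$ lie in $2^{-d}\ZZ$.

\begin{proposition}\label{Pbrick}
Let $I_1,\dots,I_d$ be intervals shorter than $2^{-d}$, of which exactly $k$ meet
$2^{-d}\ZZ$. Then $I_1\times\dots\times I_d$ meets at most $k+1$ bricks.
\end{proposition}

\begin{proof}
Let $\mathcal B_i$ be the set of strings $(b_0,\dots,b_i)$ that come from bricks
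meeting the box. We claim that the members of $\mathcal B_i$ have distinct last
entries modulo $2$. This is clear for $i=0$. If it holds for $i-1$, then the cosets
$b_{i-1}/2+\ZZ$ of different members of $\mathcal B_{i-1}$ are disjoint. Each member
has one or two extensions in $\mathcal B_i$. It has two only if $I_i$ meets its coset,
and then their last entries differ by $1$. This proves the claim.

The cosets lie in $2^{-d}\ZZ$, and $I_i$ contains at most one point of that set. So
$|\mathcal B_i|\le|\mathcal B_{i-1}|+1$, with equality only if $I_i$ meets
$2^{-d}\ZZ$.
\end{proof}

Let $w_\ell=\varphi W^\ell$, and let $J$ be the least integer with $w_J\ge N$. Then
$J=O(\log N/\log\log N)$ and $W^J\le WN$. Put $b^0(v)=v$. For $1\le\ell<J$, dilate
the brick tiling by $w_\ell$, and let $b^\ell(v)$ be the corner of the dilated brick
that contains $b^{\ell-1}(v)$. All coordinates of $v-b^\ell(v)$ lie in $[0,2w_\ell)$.

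An \emph{$\ell$-cell} is a level set of $b^\ell$ in $V$, and the only $J$-cell is $V$.
These partitions are nested, and an $\ell$-cell has diameter at most $2w_\ell$ in the
maximum norm. The \emph{brick order} sorts the pixels lexicographically by
$(b^{J-1}(v),\dots,b^0(v))$, so that every cell is read without interruption. Its
tiles are the $1$-cells.

\begin{proposition}\label{Pprices}
In the brick order every position has at most $d$ pauses. There is a pricing such
that, for every position $x$ and every $\gamma\ge0$,
\begin{align}
\kappa_*(x)+\sum_{\text{pauses of }x}(\kappa-\gamma)_+&\le A_1(\gamma),\label{sum1}\\
(\kappa_*(x)-\gamma)_++\sum_{\text{pauses of }x}(\kappa-\gamma)_+&\le A_2(\gamma).
\label{sum2}
\end{align}
\end{proposition}

\begin{proof}
For $1\le\ell\le J$, let $S_x$ meet $k_\ell+1$ of the $\ell$-cells, and call
$(k_1,\dots,k_J)$ the \emph{type} of $x$. The points $b^{\ell-1}(v)$, $v\in S_x$, lie
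in $x+[-2w_{\ell-1},2w_{\ell-1}]^d$. Since $W>2^{d+2}$, Proposition~\ref{Pbrick} shows
that
\begin{equation}\label{near}
\text{at least $k_\ell$ coordinates of $x$ are within $2w_{\ell-1}$ of
$2^{-d}w_\ell\ZZ$.}
\end{equation}
In particular $d\ge k_1\ge\dots\ge k_J=0$. So $x$ has $k_1\le d$ pauses, and there are
at most $J^d$ types.

The \emph{level} of a pause is the least $\ell$ for which the pieces before and after
it lie in one $\ell$-cell. Cells are read without interruption, so exactly $k_i$
pauses of $x$ have level greater than $i$. Define the price of a pause of level $\ell$
and the final price by
\[
\kappa=\frac1J\sum_{1\le i<\ell}(d-k_i),\qquad
\kappa_*(x)=\frac1J\sum_{i=1}^J(d-k_i).
\]

We first check \eqref{price}. Call $w_\ell(a+[0,1)^d)$, $a\in\ZZ^d$, an $\ell$-box. It
consists of $W^d$ boxes of level $\ell-1$. By \eqref{near}, at most $CW^{d-k_\ell}$ of
them contain a position of a given type, where $C=C(d)\ge1$. A $0$-box contains at
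most $n$ positions. By induction, the number of positions of a given type in an
$\ell$-box is at most
\begin{equation}\label{count}
nC^\ell W^{\sum_{i\le\ell}(d-k_i)}\le nC^JW^d(W^J)^{\kappa}\le nC^JW^{2d}N^{\kappa},
\end{equation}
where $\kappa\le d$ is the price for this type and level $\ell$.

If $x$ is in a pause of level $\ell$, the $\ell$-cell of the last pixel read meets
$S_x$. So $x$ is within $3w_\ell$ of that pixel, and lies in one of $7^d$ boxes of
level $\ell$. Summing \eqref{count} over these boxes, the types and the levels bounds
the first sum in \eqref{price} by
\[
7^dJ^{d+1}nC^JW^{2d}=\exp(O(\log N/\log\log N))\le N^{\delta/2}.
\]
The second sum is bounded in the same way, because $V$ lies in one $J$-box and
$\kappa\le\kappa_*$.

By convexity of $y\mapsto(y-\gamma)_+$, a pause of level $\ell$ satisfies
$(\kappa-\gamma)_+\le J^{-1}\sum_{i<\ell}(d-k_i-\gamma)_+$. Hence
\[
\sum_{\text{pauses of }x}(\kappa-\gamma)_+\le\frac1J\sum_{i=1}^Jk_i(d-k_i-\gamma)_+ .
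\]
Likewise $(\kappa_*-\gamma)_+\le J^{-1}\sum_i(d-k_i-\gamma)_+$. It remains to note
that, for $0\le k\le d$, we have $d-k+k(d-k-\gamma)_+\le A_1(\gamma)$ and
$(k+1)(d-k-\gamma)_+\le A_2(\gamma)$.
\end{proof}

\section{Object detection}\label{Sdetect}

The algorithm keeps the evidence for a position through a pause only if the evidence
covers the price. It tries many scores in parallel, and checks at the end which of
them were legitimate for the actual noise.

Enumerate the scores. Let $\mathcal G_N$ consist of those among the first $W$ for
which the number of jumps, the common denominator of the values and $\sup e^{|g|}$ are
all at most $W$. Every score belongs to $\mathcal G_N$ for large $N$. Put
$\psi(y)=\mathrm{sign}(y)\min(\lfloor|y|\rfloor,W)$ and
$r=\lceil N^\gamma\log N\rceil$.

\begin{algo}[Detection]\label{Alg}
The input is $\varphi$, a number $\gamma\ge0$, and a scan order with tiles and a
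pricing.

\emph{Step 1.} For each $g\in\mathcal G_N$, run the following \emph{sieve}. Keep a
list of positions $x$ with balances $s_x$. The list starts empty, and an unlisted
position has balance $0$. After each tile, for every $x$ with a piece in the tile, add
to $s_x$ the sum of $g(Y_v)$ over that piece. Then:
\begin{itemize}
\item[(a)] If $x$ enters a pause of price $\kappa$, list it if
$s_x\ge(\kappa-\gamma+\delta)\log N$. Otherwise drop it and forget its balance.
\item[(b)] If the piece was the last one, raise a flag if
$s_x\ge(\kappa_*(x)+\delta)\log N$. Drop $x$.
\end{itemize}
Also raise a flag if the list now has $nr$ or more entries. The sieve stops when it
raises a flag.

\emph{Step 2.} In the same pass, find the averages over $V$ of $\psi(Y_v)$ and of
$e^{g(Y_v)}$, $g\in\mathcal G_N$.

\emph{Step 3.} Accept $g$ if the average of $e^g$ is at most $1-N^{-1/4}$. Raise an
alarm if the sieve of an accepted score raised a flag, or if the average of $\psi$
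exceeds $N^{-1/4}$.
\end{algo}

The \emph{two-pass version} changes only (b). After its last piece, $x$ is kept on the
list if $s_x\ge(\kappa_*(x)-\gamma+\delta)\log N$, and dropped otherwise. The second
pass computes $\sum_{v\in S_x}g(Y_v)$ for the listed positions, and raises a flag if
one of these sums is at least $(d+\delta)\log N$.

\begin{theorem}\label{Tmain}
Suppose that $\langle A\rangle$ holds, $D<\infty$, $\gamma\ge0$ and
$D\varphi^d/\log N\to A\in(0,\infty)$. Let $A_1$ and $A_2$ be given by \eqref{A1} and
\eqref{A2}.
\begin{enumerate}
\item Both versions of Algorithm~\ref{Alg} use at most $N^\gamma(\log N)^{C(d)}$ bits.
\item In the brick order, Algorithm~\ref{Alg} is consistent if $A>A_1(\gamma)$. Its
two-pass version is consistent if $A>A_2(\gamma)$.
\item If $A<A_1(\gamma)$, every sequence of one-pass detectors with
$M\le N^{\gamma+o(1)}$ is powerless. If $A<A_2(\gamma)$, so is every sequence of
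$p$-pass detectors with $pM\le N^{\gamma+o(1)}$. This holds for all scan orders, even
when the order and the detector depend on the noise law.
\end{enumerate}
\end{theorem}

Note that $A_1(\gamma)=d$ exactly when $\gamma\ge d-2$. So $d-2$ is the least memory
exponent at which one pass reaches the unrestricted threshold.

\begin{theorem}\label{Traster}
Suppose that $\langle A\rangle$ holds, $D<\infty$, $\gamma\ge0$ and
$D\varphi^j/\log N\to c_j\in[0,\infty]$ for $1\le j\le d$, where $c_d>d$. Put
$\gamma_*=\max_{1\le j<d}\,(j-c_j)$.
\begin{enumerate}
\item If $\gamma>\gamma_*$, Algorithm~\ref{Alg} in the raster order is consistent and
uses at most $N^\gamma(\log N)^{C(d)}$ bits.
\item If $\gamma<\gamma_*$ and $\EE_Q|Z|^{2d}<\infty$, every sequence of $p$-pass
detectors in the raster order with $pM\le N^{\gamma+o(1)}$ is powerless.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{Cplane}
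Let $d=2$ and $0<\varepsilon<1$. Consider sequences of one-pass detectors with at most
$N^{1-\varepsilon}$ bits that are consistent for every symmetric noise law. In the
raster order, one exists if and only if $\varphi/\log N\to\infty$. If the order may be
chosen, one exists if and only if $\varphi/\sqrt{\log N}\to\infty$. In both cases
polylogarithmic memory then suffices.
\end{corollary}

\begin{remark}
It matters that the order is fixed and the position is the worst one. Suppose that the
order may be drawn at random, independently of the object. A randomly shifted tiling
by cubes of side $\varphi W$ leaves a given $S_x$ uncut with probability $1-O(1/W)$,
so the obstruction disappears. Our results concern orders built into a device or a
file format.
\end{remark}

\section{Example}\label{Sexample}

\citet{LWD} illustrate their test on a $450\times450$ picture with Gaussian noise of
level $\sigma=1.8$. Here $D=1/(2\sigma^2)=1/6.48$. With polylogarithmic memory, the
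critical side is $6.48\log N$ in the raster order and $3.6\sqrt{\log N}$ in the brick
order. No amount of memory improves the second value. At $N=450$ these expressions are
about $40$ and $9$. They are leading terms only, and not finite-sample guarantees.

For $d=3$ we have $A_1(\gamma)=\max(3,4-\gamma)$ and $A_2(\gamma)=\max(3,4-2\gamma)$.
Thus polylogarithmic memory raises the critical volume by one third, and a second pass
in the same order does not help. The table gives the thresholds for $A$ in low
dimensions.

\begin{center}
\begin{tabular}{l|ccccc}
$d$ & 2 & 3 & 4 & 5 & 6\\ \hline
unlimited memory & 2 & 3 & 4 & 5 & 6\\
polylogarithmic memory, best order & 2 & 4 & 6 & 9 & 12\\
polylogarithmic memory, Hilbert or Z-order: at least & 2 & 4 & 8 & 16 & 32
\end{tabular}
\end{center}

\noindent The last row is proved in Remark~\ref{Rhilbert}. It shows that the usual
space-filling curves are not optimal for $d\ge4$.

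\section{Proofs}\label{Sproofs}

We start with the waist inequality. Let $\mu_d$ be the standard Gaussian measure on
$\RR^d$, and let $B^d$ be the Euclidean unit ball.

\begin{theorem}[\citealp{Gromov}; see also \citealp{Klartag}]\label{Twaist}
Let $1\le k\le d$, and let $f:\RR^d\to\RR^k$ be continuous. There is $t\in\RR^k$ such
that $\mu_d(f^{-1}(t)+sB^d)\ge\mu_k(sB^k)$ for all $s>0$.
\end{theorem}

By \emph{segments} $V_1,\dots,V_m$ of an order we mean a partition of $V$ into sets
that are read one after another.

\begin{lemma}\label{Lcut}
Let $1\le k<d$, and let $\theta_1,\dots,\theta_{k+1}>0$ have sum $1$. Every scan order
has segments $V_1,\dots,V_{k+1}$ for which at least $c(d)N^{d-k}/n$ pairwise disjoint
cubes $S_x$ satisfy
\[
\bigl|\,|S_x\cap V_j|-\theta_jn\,\bigr|\le8d\varphi^{d-1},\qquad1\le j\le k+1.
\]
Here $c(d)>0$ depends only on $d$.
\end{lemma}

\begin{proof}
Put $L=N-\varphi\ge N/2$. For real $y\in[0,L]^d$ and $t\in[0,N^d]$, let
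\[
F_y(t)=\sum_{v\in V}\mathrm{vol}\bigl((y+[0,\varphi)^d)\cap(v+[0,1)^d)\bigr)\,
\min\{1,(t-\pi(v)+1)_+\}.
\]
For integer $y$ and $t$ this is the number of pixels of $S_y$ read by time $t$. It is
nondecreasing and $1$-Lipschitz in $t$, and
$|F_y(t)-F_{y'}(t)|\le\varphi^{d-1}\|y-y'\|_1$. The function $F_y(t)+t/N^d$ increases
from $0$ to $n+1$ with slope at least $N^{-d}$. So it takes the value
$(\theta_1+\dots+\theta_j)n$ at a unique time $T_j(y)$, and $T=(T_1,\dots,T_k)$ is
continuous on $[0,L]^d$.

Let $\Phi$ be the standard normal distribution function. The map
$\Psi(z)=(L\Phi(z_i))_{i\le d}$ is $L$-Lipschitz and sends $\mu_d$ to the uniform law
on $[0,L]^d$. Apply Theorem~\ref{Twaist} to $T\circ\Psi$ with $s=1/L$. We obtain a
nonempty fibre $T^{-1}(t_1,\dots,t_k)$ whose $1$-neighbourhood in $[0,L]^d$ has volume
at least
\[
L^d\mu_k(L^{-1}B^k)\ge c(d)N^{d-k}.
\]
Round the points of this neighbourhood down. This gives at least $c(d)N^{d-k}$
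positions $x$ within distance $2$ of the fibre in the maximum norm. For each of them
and each $j\le k$,
\[
|F_x(\lfloor t_j\rfloor)-(\theta_1+\dots+\theta_j)n|\le2d\varphi^{d-1}+2.
\]
Cut the order at the times $\lfloor t_1\rfloor\le\dots\le\lfloor t_k\rfloor$. Of these
positions, keep those in the most frequent residue class modulo $\varphi$.
\end{proof}

The next lemma is a version of the level-one inequality (cf.\ \citealp{Talagrand}).

\begin{lemma}\label{Llevel}
Let $f_1,\dots,f_K$ be probability densities with respect to $\PP_\emptyset$ that
depend on disjoint sets of pixels and are bounded by $\Lambda$. Let $U$ be a function
of $Y$ with at most $2^b$ values. Let $\tau_i$ be the total variation distance between
the laws of $U$ under $f_i\PP_\emptyset$ and $\PP_\emptyset$. Then
$K^{-1}\sum_i\tau_i\le\sqrt{2\Lambda b/K}$.
\end{lemma}

\begin{proof}
Expectations are under $\PP_\emptyset$. Put $\Delta_i(u)=(1-\EE[f_i\mid U=u])_+$, so
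that $\tau_i=\EE\Delta_i(U)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and
$\EE f_i^2\le\Lambda$, we have $\EE e^{s(1-f_i)}\le e^{s^2\Lambda/2}$ for $s\ge0$. Fix
a value $u$ of probability $q_u>0$, and take $s_i=\Delta_i(u)/\Lambda$. By Jensen's
inequality and independence,
\[
e^{\sum_i\Delta_i(u)^2/\Lambda}
\le\EE\bigl[e^{\sum_is_i(1-f_i)}\bigm|U=u\bigr]
\le q_u^{-1}e^{\sum_i\Delta_i(u)^2/(2\Lambda)}.
\]
So $\sum_i\Delta_i(u)^2\le2\Lambda\log(1/q_u)$. The entropy of $U$ is at most $b$,
which gives $\sum_i\EE\Delta_i(U)^2\le2\Lambda b$. Now apply the Cauchy--Schwarz
inequality.
\end{proof}

We combine this with truncation, as in \citet{BGMNW}, and with the cut-and-paste
identity of \citet{BJKS}.

\begin{lemma}\label{Lsegments}
Let $D<\infty$, let $V_1,\dots,V_m$ be segments of a scan order, and let $X$ be a set
of $K$ positions with disjoint cubes. Let $z_1,\dots,z_m$ be such that
\[
\omega=\sum_{j=1}^m\max_{x\in X}\PP_{S_x}\Bigl(\sum_{v\in S_x\cap V_j}Z(Y_v)>z_j\Bigr)
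\le\frac12 .
\]
Then every one-pass detector with $M$ bits in this order satisfies
\begin{equation}\label{low1}
1-\mathcal R\le\omega+2\sum_{j<m}(Me^{z_j}/K)^{1/2}+2(e^{z_m}/K)^{1/2}.
\end{equation}
For $m=1$ this holds for every test. Every $p$-pass detector with $M$ bits in this
order satisfies
\begin{equation}\label{low2}
1-\mathcal R\le\omega+2\sum_{j\le m}(mpMe^{z_j}/K)^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Condition $\PP_{S_x\cap V_j}$ on the event $\sum_{v\in S_x\cap V_j}Z(Y_v)\le z_j$, and
let $f_{x,j}$ be the density of the result with respect to $\PP_\emptyset$. It depends
only on the pixels in $S_x\cap V_j$, and is at most $2e^{z_j}$. For
$I\subseteq[m]=\{1,\dots,m\}$, let $\PP^{x,I}$ have density $\prod_{j\in I}f_{x,j}$.
The law $\PP^{x,[m]}$ is within $\omega$ of $\PP_{S_x}$ in total variation. Therefore
\[
1-\mathcal R\le\omega+\frac1K\sum_{x\in X}
\bigl(\PP^{x,[m]}(\text{alarm})-\PP_\emptyset(\text{alarm})\bigr).
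\]
It suffices to bound the last average for each fixed value of the seed.

For one pass, compare $\PP^{x,\{j,\dots,m\}}$ with $\PP^{x,\{j+1,\dots,m\}}$. Let
$U_j$ be the state at the end of $V_j$ if $j<m$, and let $U_m$ be the decision. Under
these two measures, $U_j$ has the same law as under $f_{x,j}\PP_\emptyset$ and
$\PP_\emptyset$ respectively. The later segments are independent of $U_j$ and have the
same law under both. So the alarm probabilities differ by at most the distance between
the two laws of $U_j$. Average over $x$ by Lemma~\ref{Llevel}, with $b=M$ for $j<m$
and $b=1$ for $j=m$. Summing over $j$ gives \eqref{low1}. For $m=1$ we used only that
the decision is one bit.

For $p$ passes, let $U$ record the state at the end of each segment in each pass. It
has $mpM$ bits and determines the decision. Fix $x$, and let $\nu_I$ be the law of $U$
under $\PP^{x,I}$. The event $\{U=u\}$ is an intersection of $m$ events, the $j$-th of
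which depends only on $V_j$. For disjoint $I$ and $I'$, it follows that
\[
\nu_{I\cup I'}(u)\,\nu_\emptyset(u)=\nu_I(u)\,\nu_{I'}(u).
\]
Let $h$ be the Hellinger metric, $h(\nu,\nu')^2=1-\sum_u\sqrt{\nu(u)\nu'(u)}$. Then
\[
h(\nu_{I\cup I'},\nu_\emptyset)=h(\nu_I,\nu_{I'})
\le h(\nu_I,\nu_\emptyset)+h(\nu_{I'},\nu_\emptyset).
\]
Using $h^2\le d_{TV}\le\sqrt2\,h$, we obtain
$d_{TV}(\nu_{[m]},\nu_\emptyset)\le\sum_j(2d_{TV}(\nu_{\{j\}},\nu_\emptyset))^{1/2}$.
Average over $x$. Concavity of the square root and Lemma~\ref{Llevel} give
\eqref{low2}.
\end{proof}

The last lemma reduces the analysis of Algorithm~\ref{Alg} to that of a single sieve
under the alternative.

\begin{lemma}\label{Lsieve}
Assume $\langle A\rangle$ and \eqref{price}, and consider either version of
Algorithm~\ref{Alg}. Suppose that there is a fixed score $g$ with $\EE_Pe^g<1$ whose
sieve raises a flag with probability tending to $1$, uniformly over objects satisfying
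$\langle B\rangle$. Then the algorithm is consistent.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, all averages in Step 2 are within $N^{-1/4}$ of their
expectations with probability $1-O(W^3N^{1/2-d})$, uniformly in $O$. Call this event
$E$.

Let $O=\emptyset$. Since $\psi$ is odd, on $E$ it causes no alarm, and every accepted
score $g'$ has $\EE_Pe^{g'}\le1$. We bound the probability of a flag for a given
$g'\in\mathcal G_N$ with this property. For this purpose let its sieve run without
stopping. The history of $x$ then depends only on the pixels of $S_x$. After a given
piece, $s_x$ is the sum of $g'(Y_v)$ over one of at most $n$ deterministic sets. By
Markov's inequality,
\begin{equation}\label{markov}
\PP_\emptyset(s_x\ge y)\le ne^{-y},\qquad y\in\RR.
\end{equation}
By \eqref{price}, a flag in (b) has probability at most $nN^{-\delta/2}$. A flag in
the second pass has probability at most $N^d\cdot N^{-d-\delta}$.

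Again by \eqref{price} and \eqref{markov}, the expected length of the list after a
given tile is at most $2nN^{\gamma-\delta/2}\le N^\gamma$. If it has $nr$ entries,
then $r$ of them lie in one residue class. Positions in one class are listed
independently, so this has probability at most
\[
n\,N^{\gamma r}/r!\le n\,(e/\log N)^{\log N}.
\]
There are at most $N^d$ tiles and $W$ scores. Hence the probability of a false alarm
tends to $0$.

Now let $O$ satisfy $\langle B\rangle$. We have
$\psi(y+1)-\psi(y)\ge\mathbf 1\{0\le y<W\}$, so $\EE_Q\psi\ge1/3$ by symmetry. If
$|O|\ge N^{d-1/8}$, the average of $\psi$ has expectation at least $N^{-1/8}/3$, and
it causes an alarm on $E$. Otherwise the average of $e^g$ has expectation at most
$\EE_Pe^g+N^{-1/8}\sup e^g<1-2N^{-1/4}$. Then $g$ is accepted on $E$, and its flag
causes an alarm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
I. \emph{Memory.} For each of at most $W$ scores, the algorithm stores the values of
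the score on the current tile, fewer than $nr$ positions with balances, and the number
of observations between any two consecutive jumps of the score or beyond the extreme
ones. It also stores the sum of $\psi$. Each of these items takes $O(\log N)$ bits.
Since $n\le W^{2d}$ and a tile has at most $W^{3d}$ pixels, the bound follows. This
argument applies to any order with a pricing.

\smallskip
II. \emph{Consistency.} Let $i\in\{1,2\}$ be the number of passes, and use the pricing
of Proposition~\ref{Pprices}. Choose $\lambda\in(0,D)$ with
\begin{equation}\label{lam1}
\lambda n\ge(A_i(\gamma)+(d+1)\delta)\log N
\end{equation}
for large $N$, and take $g$ from Proposition~\ref{Pscore}. Let $O\supseteq S_x$. By
the law of large numbers, $\Sigma=\sum_{v\in S_x}g(Y_v)$ is at least $\lambda n$ with
a probability that tends to $1$ and does not depend on $O$ or $x$.

Assume that $\Sigma\ge\lambda n$ and that no flag is raised for another reason. The
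balance of $x$ after its last piece is $\Sigma$ minus the forgotten balances. A
balance forgotten at a pause of price $\kappa$ is less than
$((\kappa-\gamma)_++\delta)\log N$, and there are at most $d$ pauses. For $i=1$,
\eqref{sum1} and \eqref{lam1} leave at least $(\kappa_*(x)+\delta)\log N$, so a flag
is raised. For $i=2$, \eqref{sum2} shows in the same way that $x$ stays on the list.
The second pass then raises a flag, because $A_2(\gamma)\ge d$. Lemma~\ref{Lsieve}
gives consistency.

\smallskip
III. \emph{Lower bounds.} If $A<d$, apply \eqref{low1} with $m=1$, with
$\lfloor N/\varphi\rfloor^d$ disjoint cubes and with $z_1=\frac12(A+d)\log N$. Then
$\omega\to0$ by the law of large numbers, and every test is powerless. So let $A\ge d$.

Suppose that $A<A_1(\gamma)$. There is $k<d$ with $A<k(d-k-\gamma)+(d-k)$. Since
$A\ge d$, we have $k\ge1$ and $d-k-\gamma>0$. Put
\[
a_1=\dots=a_k=d-k-\gamma,\qquad a_{k+1}=d-k,\qquad\rho=A\Big/\sum_ja_j<1.
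\]
Apply Lemma~\ref{Lcut} with $\theta_j$ proportional to $a_j$. Since
$\varphi\to\infty$, we obtain $K\ge N^{d-k-o(1)}$ disjoint cubes with
$D\,|S_x\cap V_j|=(\rho a_j+o(1))\log N$, uniformly in $x$. Fix $\rho'\in(\rho,1)$ and
take $z_j=\rho'a_j\log N$. Then $\omega\to0$ by the law of large numbers. The $j$-th
quantity under a square root in \eqref{low1} is at most $N^{-(1-\rho')a_j+o(1)}$.
Hence $\liminf\mathcal R\ge1$.

Suppose finally that $d\le A<A_2(\gamma)$. There is $k$ with $1\le k<d$ and
$A<(k+1)(d-k-\gamma)$. Repeat the argument with $a_j=d-k-\gamma$ for all $j\le k+1$,
using \eqref{low2} in place of \eqref{low1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Traster}]
I. The memory bound was proved above. Since $c_d>d$, we have $\varphi\to\infty$. Choose
$\lambda\in(0,D)$ such that, for large $N$,
\begin{equation}\label{lam2}
\lambda\varphi^j\ge(j-\gamma+2\delta)\log N\quad(1\le j<d),\qquad
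\lambda\varphi^d\ge(d+2\delta)\log N.
\end{equation}
Take $g$ from Proposition~\ref{Pscore}, and let $O\supseteq S_x$. By the strong law,
with probability tending to $1$, the sum of $g(Y_v)$ over the first $i$ pixels of
$S_x$ is at least $\lambda i$ for all $\varphi\le i\le n$. Assume this, and that no
flag is raised for another reason.

At most one pause occurs before $\varphi$ pixels of $S_x$ have been read. It has price
$0$, so less than $\delta\log N$ is forgotten there. Any other pause of price $j$ is
preceded by at least $\varphi^{\max(j,1)}$ pixels. By \eqref{lam2} and induction, $x$
is listed at all these pauses, and its last balance is at least $(d+\delta)\log N$. A
flag is raised, and Lemma~\ref{Lsieve} applies.

\smallskip
II. Choose $j<d$ and $c$ with $c_j<c<j-\gamma$. Let $X$ consist of the positions whose
first $d-j$ coordinates are $0$ and whose other coordinates are multiples of
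$\varphi$. Then $K=N^{j-o(1)}$. Fixing the first $d-j$ coordinates of a pixel defines
a slice of $V$, which is read without interruption. All our cubes meet the same
$m=\varphi^{d-j}$ slices, each in $\varphi^j$ pixels. Cut the order into $m$ segments
that contain one of these slices each, and let $z_1=\dots=z_m=c\log N$.

For some $\eta>0$ we have $c\log N\ge(1+\eta)D\varphi^j$. A centred sum of $i$
independent copies of $Z$ under $Q$ has $2d$-th moment $O(i^d)$. By Markov's
inequality, $\omega=O(\varphi^{d-j}\varphi^{-jd})\to0$. Since $m=N^{o(1)}$, the sum in
\eqref{low2} is at most $N^{(\gamma+c-j)/4+o(1)}$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cplane}]
The consistency proofs used only that some $\lambda\in(0,D)$ satisfies \eqref{lam2} for
the raster order, or \eqref{lam1} for the brick order. Under the respective growth
conditions every $\lambda>0$ does so with $\gamma=0$. This proves sufficiency, also
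when $D=\infty$.

For necessity, note that increasing $\varphi$ shrinks the alternative, so it cannot
increase the risk. Suppose that $\varphi\le C\log N$ along a subsequence. Apply
Theorem~\ref{Traster} with side $\lceil C\log N\rceil$, with $\gamma=1-\varepsilon$,
and with Gaussian noise so strong that $CD<\varepsilon$. If instead
$\varphi^2\le C\log N$ along a subsequence, apply Theorem~\ref{Tmain} with side
$\lceil\sqrt{C\log N}\rceil$ and Gaussian noise with $CD<2$. In both cases the
detectors are powerless along the subsequence.
\end{proof}

\begin{remark}\label{Rhilbert}
Let $N$ be even, and suppose that an order reads the $2^d$ subcubes of side $N/2$ one
after another, as the Hilbert order and the Z-order do. Take these subcubes as
segments. Take the positions whose first $d-1$ coordinates equal
$N/2-\lfloor\varphi/2\rfloor$ and whose last coordinate is a multiple of $\varphi$.
There are $N^{1-o(1)}$ of them, and each of their cubes has at most $(2^{1-d}+o(1))n$
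pixels in any segment. By \eqref{low2} and the law of large numbers, in the setting of
Theorem~\ref{Tmain} all detectors in this order with $pM=N^{o(1)}$ are powerless when
$A<2^{d-1}$.
\end{remark}

\end{document}
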